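# On the iteration complexity of a proximal version of SVM$^{light}$ algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth, possibly nonconvex, function of $l$ variables over the feasible set of the support vector machine (SVM) dual problem. Palagi and Sciandrone proved the asymptotic convergence of a decomposition method that combines the SVM$^{light}$ selection rule with exactly solved proximal subproblems. We show that the subproblems may be solved inexactly, and we bound the number of iterations. Suppose that the gradient is $L$-Lipschitz, the initial objective error is at most $\Delta$, and working sets of size $q$ are chosen by the SVM$^{light}$ rule. With a suitable proximal parameter, the maximal violation of the optimality conditions falls to $\epsilon$ within
$$O\left(\frac lq+\Big(1+\frac{\sqrt l}{q}\Big)\frac{L\Delta}{\epsilon^2}\right)$$
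iterations. For even $q$ with $4\le q\le l/4$, no constant proximal parameter gives a better worst-case order. The examples that show this include nonconvex functions and use a particular resolution of ties in the selection rule.

*Keywords:* Support vector machines; SVM$^{light}$ algorithm; Decomposition methods; Inexact proximal point; Iteration complexity

## 1. Introduction

Training a support vector machine (SVM) on $l$ examples with labels $y\in\{-1,1\}^l$ leads to a problem of the form
$$\min\ f(\alpha)\qquad\text{s.t.}\quad y^T\alpha=0,\quad 0\le\alpha\le Ce, \tag{1}$$
where $C>0$ and $e=(1,\dots,1)^T$. In the standard case,
$$f(\alpha)=\tfrac12\alpha^TQ\alpha-e^T\alpha, \tag{2}$$
with $Q$ positive semidefinite. Unless otherwise stated, we assume only that $f$ is continuously differentiable, so that indefinite kernels are covered too.

Because $Q$ is large and dense, problem (1) is usually solved by decomposition: each iteration changes only the variables in a small *working set*. SVM$^{light}$ algorithm [1] ranks the variables by their signed partial derivatives and takes $q/2$ candidates from each end of the ranking. Lin proved its convergence [2] and finite termination [3] for (2) under a block-wise strict convexity assumption. He also obtained a linear rate for positive definite $Q$ and nondegenerate problems [4].

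Palagi and Sciandrone [5] removed the block-wise assumption by adding a term $\tau\|\alpha-\alpha^k\|^2$ to the subproblem. Their proximal point decomposition (PPD) algorithm takes $q_1$ and $q_2$ candidates from the two ends. They proved that every limit point is a solution and that the maximal violation of the Karush–Kuhn–Tucker (KKT) conditions tends to zero, and they observed that the approach extends to nonconvex $f$. Their proofs give no iteration bound, and they left inexact subproblems as future work.

The obstacle to a bound is that the ranking ignores the distance of a variable from its bounds, so a large violation may produce an arbitrarily short step. Much later work avoids this by changing the rule. The polynomial bounds in refs. [6,7] concern rate certifying working sets. The rates in refs. [8,9,10] for problems with bounds use rules that account for the available step length, as does the inexact nonconvex method of ref. [11]. List and Simon [12] obtained rates for suitably implemented steepest descent line search methods on convex quadratic problems. Ramesh *et al.* [10, section 3.1] remark that, even for $q=2$, it is not obvious how to exclude exponentially many short steps.

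In this paper we keep the rule and the subproblem of ref. [5]. Put $p=\min\{q_1,q_2\}$, let $\Delta$ bound the initial objective error, and suppose for this summary that $(q_1+q_2)/p$ is bounded. We prove the following.

* The conclusions of ref. [5] remain valid when each subproblem is solved only to a descent point whose KKT violation is at most $\delta_k$, for any $\delta_k\to0$ (Proposition 2).
* If $\nabla f$ is $L$-Lipschitz and $\delta_k\le\epsilon/8$, the usual stopping test with tolerance $\epsilon$ is met within
$$O\left(\frac lp+\Big[\tau+\Big(1+\frac l{p^2}\Big)\frac{L^2}{\tau}\Big]\frac{\Delta}{\epsilon^2}\right)$$
iterations (Proposition 3). For the convex function (2) and exact subproblems, there is also a bound valid at $\tau=0$ (Proposition 4).
* For $q_1=q_2=p$, $2\le p\le l/8$ and the best $\tau$, the worst case over smooth nonconvex functions and all resolutions of ties has exact order $l/p+(1+\sqrt l/p)L\Delta/\epsilon^2$ (Proposition 5 and Corollary 1).

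In the setting of the last result, working sets of size about $\sqrt l$ are therefore necessary and sufficient for the coefficient of $L\Delta/\epsilon^2$ to be independent of $l$. We know of no published bound of this kind for the SVM$^{light}$ rule.

The use of the ranking in Lemma 3 goes back to refs. [2,3,5]. Counting short steps separately from productive ones is a familiar device [12,13,14]. The new tool is a potential function that decreases by $p$ at each short step and is Lipschitz continuous with respect to the gradient in the 1-norm.

Section 2 introduces this function, and section 3 states the algorithm. Section 4 contains the basic counting inequality and the convergence result. Sections 5 and 6 give the upper and lower bounds, and section 7 collects some remarks.

## 2. Notation and preliminary results

Let $\mathcal F$ be the feasible set of problem (1) and $f^*$ its optimal value. We write $\|\cdot\|$ for the Euclidean norm, $t^+=\max\{t,0\}$ and $t^-=(-t)^+$. For $\alpha\in\mathcal F$ define
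$$g_i(\alpha)=-y_i(\nabla f(\alpha))_i,\qquad x_i(\alpha)=\begin{cases}\alpha_i/C&\text{if }y_i=1,\\ 1-\alpha_i/C&\text{if }y_i=-1.\end{cases}$$
We call $g_i$ the *score* of index $i$. We have $x(\alpha)\in[0,1]^l$, and $\sum_ix_i(\alpha)$ is constant on $\mathcal F$. The candidate sets of refs. [2,5] are
$$R(\alpha)=\{i:x_i(\alpha)<1\},\qquad S(\alpha)=\{i:x_i(\alpha)>0\}.$$
For an index set $W$ and $u\in\mathbb R^l$, let
$$\operatorname{viol}_W(\alpha,u)=\max\big(\{0\}\cup\{u_i-u_j:\ i\in R(\alpha)\cap W,\ j\in S(\alpha)\cap W\}\big),$$
and put $G(\alpha)=\operatorname{viol}_{\{1,\dots,l\}}(\alpha,g(\alpha))$. The KKT conditions require a scalar $\lambda$ such that $g_i\le\lambda$ on $R(\alpha)$ and $g_j\ge\lambda$ on $S(\alpha)$. They are thus equivalent to $G(\alpha)=0$. The stopping test of refs. [3,5] is $G(\alpha)\le\epsilon$.

Given $\epsilon>0$ and $\gamma\ge2$, set $\eta=\epsilon/8$, $\beta=\gamma+1$ and
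$$\theta(u)=\operatorname{sign}(u)\min\{1,(|u|/\eta-1)^+\}.$$
The function $\theta$ is odd and nondecreasing. It vanishes on $[-\eta,\eta]$ and equals $1$ on $[2\eta,\infty)$. For $x\in[0,1]$ and $t\in[-1,1]$, let
$$\varphi(x,t)=\begin{cases}\beta t^+&\text{if }x=0,\\ 1+(\gamma-x)t^++(\gamma-1+x)t^-&\text{if }0<x<1,\\ \beta t^-&\text{if }x=1.\end{cases}$$
The *potential* of a pair $x\in[0,1]^l$, $g\in\mathbb R^l$ is
$$\Phi(x,g)=\inf_{\lambda\in\mathbb R}\ \sum_{i=1}^l\varphi\big(x_i,\theta(g_i-\lambda)\big).$$
The following two lemmas are proved in the Appendix.

**Lemma 1.** *The function $\varphi$ has these properties.*

(i) *$\varphi(1-x,-t)=\varphi(x,t)$, $\ 0\le\varphi\le\beta$, and $\varphi(x,\cdot)$ is $\beta$-Lipschitz.*

(ii) *$\varphi(x,\cdot)$ is nondecreasing on $[0,1]$, and $\varphi(0,\cdot)$ is nondecreasing on $[-1,1]$.*

(iii) *If $x>0$, then $\varphi(x,t)\ge1-x$ and $\varphi(x,-1)\ge\gamma$.*

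(iv) *If $x<1$, then $\varphi(x,t)\ge(\beta-x)t^+$.*

(v) *$\varphi(x,1)\le\beta-x$. If $x=0$ or $t\ge0$, then $\varphi(x,t)\le1+\gamma t^+$.*

**Lemma 2.** *We have $0\le\Phi\le\beta l$ and*
$$|\Phi(x,g)-\Phi(x,\bar g)|\le\frac{8\beta}{\epsilon}\|g-\bar g\|_1 .$$
*If $x$ and $\bar x$ differ in at most $q$ components, then $|\Phi(x,g)-\Phi(\bar x,g)|\le\beta q$.*

## 3. An inexact version of PPD algorithm

Fix integers $1\le q_1,q_2\le l$, and from now on set
$$q=q_1+q_2,\qquad p=\min\{q_1,q_2\},\qquad\gamma=q/p,\qquad\beta=\gamma+1.$$
For SVM$^{light}$ we have $p=q/2$ and $\beta=3$. We write $g^k=g(\alpha^k)$, $x^k=x(\alpha^k)$, $d^k=\alpha^{k+1}-\alpha^k$ and $Y=\operatorname{diag}(y)$.

The working set selection (WSS) rule of ref. [5] takes a set $W_R$ of $q_1$ indices of $R(\alpha^k)$ with the largest scores, and a set $W_S$ of $q_2$ indices of $S(\alpha^k)$ with the smallest scores. It returns $W^k=W_R\cup W_S$. If there are too few candidates, all are taken. Ties are resolved arbitrarily. Hence:

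* if $i\in R(\alpha^k)\setminus W^k$, then $|W_R|=q_1$ and all scores in $W_R$ are at least $g_i^k$;
* if $j\in S(\alpha^k)\setminus W^k$, then $|W_S|=q_2$ and all scores in $W_S$ are at most $g_j^k$.

These properties, and all our results, also hold if the second selection skips the indices already taken. The subproblem is
$$\min\big\{f(\alpha)+\tau\|\alpha-\alpha^k\|^2:\ \alpha\in\mathcal F,\ \alpha_i=\alpha_i^k\text{ for }i\notin W^k\big\}. \tag{3}$$

**Inexact PPD (IPPD) algorithm**

*Data:* $\alpha^0\in\mathcal F$, $\tau>0$, and tolerances $\delta_k\ge0$.

*For* $k=0,1,\dots$, as long as $G(\alpha^k)>0$:

1. Choose $W^k$ by the WSS rule.
2. Find a feasible point $\alpha^{k+1}$ of subproblem (3) such that
$$f(\alpha^{k+1})+\tau\|d^k\|^2\le f(\alpha^k), \tag{4}$$
$$\operatorname{viol}_{W^k}(\alpha^{k+1},\,g^{k+1}-2\tau Yd^k)\le\delta_k. \tag{5}$$

Condition (4) says that the objective of (3) has not increased. Condition (5) is the usual stopping test, applied to (3). A global minimizer of (3) satisfies both with $\delta_k=0$, and this choice gives PPD algorithm.

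We denote by $T_\epsilon$ the first $k$ for which $G(\alpha^k)\le\epsilon$.

## 4. Convergence analysis

The first three results hold for any feasible sequence in which iteration $k$ changes only the variables selected by the WSS rule. Define
$$r_k=\operatorname{viol}_{W^k}(\alpha^{k+1},g^{k+1}),\qquad \omega_k=\max_i(g_i^{k+1}-g_i^k)-\min_i(g_i^{k+1}-g_i^k).$$
Given $\epsilon>0$, we call iteration $k$ *short* if $r_k\le\epsilon/4$ and $\omega_k\le\epsilon/4$, and *long* otherwise.

**Lemma 3.** *Suppose that iteration $k$ is short and $G(\alpha^{k+1})>\epsilon$. Write $W=W^k$, $g=g^{k+1}$, $\bar R=R(\alpha^{k+1})$, $\bar S=S(\alpha^{k+1})$, $m=\max_{\bar R}g_i$ and $M=\min_{\bar S}g_j$. Then at least one of the following holds:*

(A) *$|W_S|=q_2$, $\ W_S\cap\bar S=\emptyset$, $\ g_j\le M+2\eta$ on $W_S$, and $g_i\ge m-2\eta$ on $W\cap\bar S$;*

(B) *$|W_R|=q_1$, $\ W_R\cap\bar R=\emptyset$, $\ g_i\ge m-2\eta$ on $W_R$, and $g_j\le M+2\eta$ on $W\cap\bar R$.*

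*Moreover, $G(\alpha^k)\ge G(\alpha^{k+1})-\omega_k$.*

*Proof.* Let $i^*\in\bar R$ and $j^*\in\bar S$ attain $m$ and $M$. They are not both in $W$, because $m-M>r_k$. Variables outside $W$ do not change, so the WSS rule gives
$$\begin{aligned}i^*\notin W&\ \Longrightarrow\ |W_R|=q_1\ \text{ and }\ g_i\ge m-\omega_k\text{ on }W_R,\\ j^*\notin W&\ \Longrightarrow\ |W_S|=q_2\ \text{ and }\ g_j\le M+\omega_k\text{ on }W_S.\end{aligned}\tag{6}$$
We claim that
$$\big(j^*\notin W\text{ and }W_S\cap\bar S=\emptyset\big)\quad\text{or}\quad\big(i^*\notin W\text{ and }W_R\cap\bar R=\emptyset\big).$$
If $i^*\in W$, then $j^*\notin W$, and any $j\in W_S\cap\bar S$ would give $r_k\ge m-M-\omega_k>\epsilon/4$. The case $j^*\in W$ is symmetric. If neither index is in $W$ and the claim fails, there are $i\in W_R\cap\bar R$ and $j\in W_S\cap\bar S$. Then $r_k\ge m-M-2\omega_k>\epsilon/4$, again a contradiction.

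Suppose that the first alternative holds; the second leads to (B) in the same way. Let $i\in W\cap\bar S$, so that $i\in W_R$. If $i^*\in W$, then $g_i\ge m-r_k$. Otherwise $g_i\ge m-\omega_k$ by (6). Together with (6), this proves (A).

Finally, $j^*\notin W$ implies $j^*\in S(\alpha^k)$. Since $m>M+2\eta$, we have $i^*\notin W_S$. Thus $i^*\in W_R$ or $i^*\notin W$, and in both cases $i^*\in R(\alpha^k)$. Hence $G(\alpha^k)\ge g^k_{i^*}-g^k_{j^*}\ge m-M-\omega_k$. ∎

Such an iteration sends at least $p$ variables to a bound, but it may release just as many from their bounds. The potential accounts for both effects.

**Lemma 4.** *Under the assumptions of Lemma 3,*
$$\Phi(x^{k+1},g^{k+1})\le\Phi(x^k,g^{k+1})-p.$$

*Proof.* We keep the notation of Lemma 3 and put $x=x^k$, $\bar x=x^{k+1}$. By Lemma 1(i), $\Phi(e-x,-g)=\Phi(x,g)$. This symmetry exchanges (A) and (B), so we may assume (A).

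Fix $\lambda\in\mathbb R$, and let $\bar\lambda$ be its projection on $[M+\eta,m-\eta]$. This interval is nonempty because $m-M>8\eta$. Set
$$t_i=\theta(g_i-\lambda),\qquad\bar t_i=\theta(g_i-\bar\lambda),\qquad E_i=\varphi(\bar x_i,\bar t_i)-\varphi(x_i,t_i).$$
As $\lambda$ is arbitrary, it suffices to prove that $\sum_iE_i\le-q_2$.

Let $i\notin W$, so that $\bar x_i=x_i$. If $\lambda<\bar\lambda$, then $\bar\lambda=M+\eta$ and $\bar t_i\le t_i$. Either $x_i=0$, or $g_i\ge M$ and hence $\bar t_i\ge0$. In both cases $E_i\le0$ by Lemma 1(ii). The case $\lambda>\bar\lambda$ is symmetric, and $E_i=0$ if $\lambda=\bar\lambda$.

For the indices in $W$, (A) gives
$$\bar x_j=0,\ \ \bar t_j\le0,\ \ \varphi(\bar x_j,\bar t_j)=0\quad(j\in W_S),\qquad\quad\bar t_i\ge0\quad(i\in W\cap\bar S). \tag{7}$$
Put $U=W\setminus W_S$. Then $|U|\le q_1$ and $x_i<1$ on $U$. We distinguish two cases.

**a.** Suppose that $\bar\lambda\le m-4\eta$. Then $\lambda\le\bar\lambda$, so $\bar t_i\le t_i$ for all $i$. For $i\in U$, either $\bar x_i=0$ or, by (A), $\bar t_i=1$. In both cases, using Lemma 1(v) in the second,
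$$\varphi(\bar x_i,\bar t_i)\le\beta\bar t_i^{\,+}-\bar x_i\le\beta t_i^+-\bar x_i.$$
Lemma 1(iv) gives $\varphi(x_i,t_i)\ge\beta t_i^+-x_i$, whence $E_i\le x_i-\bar x_i$. For $j\in W_S$, (7) and Lemma 1(iii) give $E_j\le x_j-\bar x_j-1$. The equality constraint yields $\sum_{i\in W}(x_i-\bar x_i)=0$. Therefore $\sum_{i\in W}E_i\le-q_2$.

**b.** Suppose that $\bar\lambda>m-4\eta$. Then $\lambda\ge\bar\lambda>M+4\eta$. For $j\in W_S$ we get $t_j=-1$, so $E_j\le-\gamma$ by (7) and Lemma 1(iii).

Let $i\in U$. If $\bar x_i=1$, then $\varphi(\bar x_i,\bar t_i)=0$ by (7), and $E_i\le0$. Otherwise $g_i\le m$. In that case $\bar t_i^{\,+}\le t_i^+$, since either $\bar\lambda=\lambda$, or $\bar\lambda=m-\eta$ and $\bar t_i\le0$. By (7) and Lemma 1(iv),(v),
$$E_i\le(1+\gamma t_i^+)-\gamma t_i^+=1.$$
As $\gamma q_2\ge q_1+q_2$, we obtain $\sum_{i\in W}E_i\le q_1-\gamma q_2\le-q_2$. ∎

**Proposition 1.** *Suppose that $G(\alpha^k)>\epsilon$ for $k=n+1,\dots,n+\nu$. Let $B$ be the number of long iterations among $n,\dots,n+\nu-1$, and let $V=\sum_{k=n}^{n+\nu-1}\|g^{k+1}-g^k\|_1$. Then*
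$$\nu\le\frac{\beta l}{p}+\beta^2B+\frac{8\beta V}{p\epsilon}. \tag{8}$$

*Proof.* Pass from $\Phi(x^k,g^k)$ to $\Phi(x^{k+1},g^{k+1})$ by changing first $g$ and then $x$. By Lemma 2, the first change adds at most $8\beta\|g^{k+1}-g^k\|_1/\epsilon$. The second subtracts at least $p$ at a short iteration, by Lemma 4, and adds at most $\beta\gamma p$ at a long one, by Lemma 2. Summing and using $0\le\Phi\le\beta l$, we get
$$0\le\beta l-p(\nu-B)+\beta\gamma pB+8\beta V/\epsilon.$$
This implies (8), because $1+\beta\gamma\le\beta^2$. ∎

For IPPD algorithm, conditions (4) and (5) give
$$\sum_k\|d^k\|^2\le\frac{f(\alpha^0)-f^*}{\tau},\qquad r_k\le\delta_k+2\sqrt2\,\tau\|d^k\|. \tag{9}$$
The next result contains Propositions 6 and 7 of ref. [5].

**Proposition 2.** *Let $f$ be continuously differentiable and $\delta_k\to0$. If IPPD algorithm generates an infinite sequence, then $G(\alpha^k)\to0$ and every limit point is a KKT point. If $f$ is convex, every limit point solves problem (1).*

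*Proof.* By (9) and the uniform continuity of $\nabla f$ on $\mathcal F$, the quantities $r_k$, $\omega_k$ and $\|g^{k+1}-g^k\|_1$ tend to zero. Fix $\epsilon>0$ and an integer $\nu>\beta l/p+1$. For all large $n$, the iterations $n,\dots,n+\nu-1$ are short, their values $\omega_k$ sum to less than $\epsilon$, and $8\beta V<p\epsilon$.

If $G(\alpha^{n+\nu})>2\epsilon$, backward induction with the last assertion of Lemma 3 gives $G(\alpha^k)>\epsilon$ for $n\le k\le n+\nu$. This contradicts (8). Hence $G(\alpha^k)\to0$.

Let a subsequence converge to $\alpha^*$, and take $i\in R(\alpha^*)$ and $j\in S(\alpha^*)$. Along the subsequence, eventually $i\in R(\alpha^k)$ and $j\in S(\alpha^k)$, so $g_i^k-g_j^k\le G(\alpha^k)$. Taking limits gives $G(\alpha^*)=0$. ∎

## 5. On the number of iterations

We now assume that, for some $L,\Delta>0$,
$$\|\nabla f(\alpha)-\nabla f(\bar\alpha)\|\le L\|\alpha-\bar\alpha\|\quad(\alpha,\bar\alpha\in\mathcal F),\qquad f(\alpha^0)-f^*\le\Delta. \tag{10}$$

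**Proposition 3.** *Assume (10), and let $\delta_k\le\epsilon/8$ for all $k$. Then IPPD algorithm satisfies*
$$T_\epsilon\le1+\frac{2\beta l}{p}+64\beta^2\Big[16\tau+\Big(1+\frac l{p^2}\Big)\frac{L^2}{\tau}\Big]\frac{\Delta}{\epsilon^2}. \tag{11}$$
*In particular, for $\tau=\tau^*:=\frac L4\sqrt{1+l/p^2}$,*
$$T_\epsilon\le1+\frac{2\beta l}{p}+512\,\beta^2\sqrt{1+\frac l{p^2}}\ \frac{L\Delta}{\epsilon^2}. \tag{12}$$

*Proof.* Let $1\le\nu<T_\epsilon$ and apply Proposition 1 with $n=0$. Since $ab\le(a^2+b^2)/2$, the last term of (8) is at most $\nu/2+32\beta^2V^2/(\nu p^2\epsilon^2)$. Thus
$$\nu\le\frac{2\beta l}{p}+2\beta^2B+\frac{64\beta^2}{p^2\epsilon^2}\,\frac{V^2}{\nu}. \tag{13}$$
We have $\omega_k\le\sqrt2L\|d^k\|$. By (9), a long iteration therefore satisfies $512\tau^2\|d^k\|^2>\epsilon^2$ or $32L^2\|d^k\|^2>\epsilon^2$. Summing, we obtain
$$B\le32\Big(16\tau+\frac{L^2}{\tau}\Big)\frac{\Delta}{\epsilon^2}.$$
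Also $\|g^{k+1}-g^k\|_1\le\sqrt l\,L\|d^k\|$, so the Cauchy–Schwarz inequality and (9) give $V^2/\nu\le lL^2\Delta/\tau$. Substitution in (13) proves (11), and (12) follows. ∎

For the standard SVM problem, convexity removes the factor $1/\tau$. The case $\tau=0$, $q_1=q_2$ below is the unmodified SVM$^{light}$ algorithm.

**Proposition 4.** *Let $f$ be given by (2) with $Q$ positive semidefinite, and put $\kappa=\max_iQ_{ii}$. Let $\tau\ge0$, let $W^k$ be chosen by the WSS rule, and let $\alpha^{k+1}$ be any solution of (3). If $f(\alpha^0)-f^*\le\Delta$, then*
$$T_\epsilon\le1+\frac{2\beta l}{p}+128\beta^2\Big(\tau+2\kappa+\frac{l\|Q\|}{p^2}\Big)\frac{\Delta}{\epsilon^2}.$$
*For $\alpha^0=0$ one may take $\Delta=Cl$.*

*Proof.* Write $d=d^k$ and $\Delta_k=f(\alpha^k)-f(\alpha^{k+1})$. Optimality in (3) gives $(\nabla f(\alpha^{k+1})+2\tau d)^Td\le0$, and hence
$$\Delta_k\ge2\tau\|d\|^2+\tfrac12d^TQd.$$
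Moreover, $(Qd)_i^2\le\kappa\,d^TQd$ and $\|Qd\|_1^2\le l\|Q\|\,d^TQd$. Together with $r_k\le2\sqrt2\,\tau\|d\|$, these yield
$$r_k^2\le4\tau\Delta_k,\qquad\omega_k^2\le8\kappa\Delta_k,\qquad\|g^{k+1}-g^k\|_1^2\le2l\|Q\|\Delta_k.$$
Since $\sum_k\Delta_k\le\Delta$, we get $B\le64(\tau+2\kappa)\Delta/\epsilon^2$ and $V^2/\nu\le2l\|Q\|\Delta$. Inequality (13), which depends only on Proposition 1, gives the bound. Finally, $f(0)=0$ and $f^*\ge-Cl$. ∎

## 6. On the sharpness of the bound

Fix $q_1=q_2=p$, the dimension $l$, and positive numbers $L,\Delta,\epsilon$. Let $\mathcal T(\tau)$ be the supremum of $T_\epsilon$ over all $y,C,f,\alpha^0$ satisfying (10) and all runs of PPD algorithm. In these runs every subproblem is solved to global optimality, and ties in the WSS rule may be resolved in any way.

**Proposition 5.** *There is an absolute constant $c>0$ such that, for $2\le p\le l/8$ and all $\tau,L,\Delta,\epsilon>0$,*
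$$\mathcal T(\tau)\ge c\left[\frac lp+\Big(\tau+\frac{L^2}{\tau}+\frac{L\sqrt l}{p}\Big)\frac{\Delta}{\epsilon^2}\right]. \tag{14}$$

*Proof.* It is enough to bound $\mathcal T=\mathcal T(\tau)$ from below by a constant multiple of each of the four terms. Throughout, $h=2\epsilon$, $y_1=-1$, $y_i=1$ for $i\ge2$, and $z=\alpha_1$. The equality constraint and the scores are then
$$z=\sum_{i\ge2}\alpha_i,\qquad g_1=\frac{\partial f}{\partial z},\qquad g_i=-\frac{\partial f}{\partial\alpha_i}\quad(i\ge2).$$
When $0<z<C$, every index belongs to $R(\alpha)$, and $S(\alpha)=\{i:\alpha_i>0\}$.

For $b>0$, define $\psi_b$ by $\psi_b(0)=0$ and $\psi_b'(t)=\min\{1,(2-t/b)^+\}$. Thus $\psi_b(t)=t$ for $t\le b$, $\ 0\le\psi_b\le2b$ on $[0,\infty)$, and $\psi_b'$ is $(1/b)$-Lipschitz.

**a. The term $l/p$.** Take $C=1$ and $f=h\sum_{i\ge3}\alpha_i$. Start with $\alpha_2=0$ and $\alpha_i=\mu$ for $i\ge3$, where $\mu>0$ is small enough for feasibility and (10). While some $\alpha_i$ with $i\ge3$ is positive, the pair $(2,i)$ gives $G\ge h$. An iteration changes at most $2p$ variables, so
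$$\mathcal T\ge\frac{l-2}{2p}\ge\frac{3l}{8p}\ge3. \tag{15}$$

**b. The term $\tau\Delta/\epsilon^2$.** Take $f=-hz$, $C=\Delta/h$ and $\alpha^0=0$. While $z<C$, the pair $(2,1)$ gives $G\ge h$. By (4), an iteration increases $z$ by at most $h/\tau$. Hence $\mathcal T\ge\tau\Delta/h^2$.

**c. The term $L^2\Delta/(\tau\epsilon^2)$.** Put $s=c_1h/L$, $a=2\tau s$, $C=\Delta/(4a)$ and
$$f(\alpha)=-a(z+\alpha_2)+H_3(z)\psi_s(\alpha_3)+H_4(z)\psi_s(\alpha_4),$$
where $H_3(z)=h\sin^2(\pi z/(2s))$ and $H_4=h-H_3$. The nonlinear part involves three variables, and its second derivatives are $O(h/s)$ almost everywhere on $\{\alpha\ge0\}$. We fix the absolute constant $c_1$ so that $\nabla f$ is $L$-Lipschitz there.

We prove that $\mathcal T\ge C/s-1$, and may assume $C>s$. Start with $z=s$, $\alpha_i=\mu$ for $i\ge3$, and $\alpha_2=s-(l-2)\mu$. Choose $\mu>0$ so that
$$l\mu<s,\qquad h\mu\le\Delta/2,\qquad\pi^2h\mu<4\tau s^2.$$
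Then $f(\alpha^0)-f^*\le h\mu+2aC\le\Delta$.

Suppose that $z<C$ is a positive multiple of $s$ and that $\alpha_i=\mu$ for $i\ge3$. Then $g_1=-a$ and $g_2=a$. One index $j\in\{3,4\}$ has score $-h$, and all the remaining scores vanish. In particular, $G\ge h$. The WSS rule may put $2$ in $W_R$, put $1$ and $j$ in $W_S$, and complete both sets with distinct indices greater than $4$.

Let $\bar\alpha$ be obtained by adding $s$ to $z$ and to $\alpha_2$, and suppose that $\bar z<C$. Up to a constant, the objective of (3) is
$$\tau\|\alpha-\bar\alpha\|^2+H_j(z)\psi_s(\alpha_j)-\mu h\sin^2\frac{\pi(z-\bar z)}{2s}.$$
It vanishes at $\bar\alpha$. By the choice of $\mu$, it is positive at every other feasible point. Thus $\bar\alpha$ is the next iterate, and induction gives
$$\mathcal T+1\ge\frac Cs=\frac{L^2\Delta}{8c_1^2\tau h^2}.$$
In view of (15), this is the required estimate.

**d. The term $L\sqrt l\,\Delta/(p\epsilon^2)$.** In this example the growth of $z$ repeatedly exchanges the scores of two large groups of variables. After each exchange, the algorithm spends about $l/p$ iterations moving very small values from one group to the other.

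Put
$$N=\lfloor l/(8p)\rfloor\ge\frac{l}{16p},\qquad s=\frac h{4\tau},\qquad D=\frac{c_2h\sqrt l}{L},\qquad P=15D,\qquad C=\frac{\Delta}{16h},$$
where the absolute constant $c_2$ is fixed below. If $D/s<400p$, then $L\sqrt l/p<100L^2/(c_2\tau)$, and part c suffices. If $D/s>N$, then $L\sqrt l/p<64c_2\tau$, and part b suffices. So we assume that
$$400p\le D/s\le N. \tag{16}$$
With $n=\lceil D/s\rceil$, this gives $n\le N$ and $2ns\le3D$. We prove that
$$\mathcal T\ge N(C/P-3), \tag{17}$$
and may assume $C>3P$.

*The function.* Split $\{2,\dots,l\}$ into two groups $A_0,A_1$ of $2pN$ indices each, and a set $Z$ with $|Z|\ge2p$. Let $X_0$ and $X_1$ be the sums of the variables in the two groups, and let $X=X_0+X_1$.

For integer $r$, put $I_r=[rP,rP+14D]$. Let $H=h$ on $I_r$ for even $r$, and $H=0$ on $I_r$ for odd $r$. On each gap between these intervals, which has length $D$, join the two values by two quadratic pieces. This gives a continuously differentiable function with $0\le H\le h$, $|H'|\le2h/D$ and, almost everywhere, $|H''|\le4h/D^2$. With $\psi=\psi_{7D\sqrt l}$, define
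$$F(z)=hz+7D\int_0^z|H'(t)|\,dt,$$
$$f(\alpha)=-F(z)+H(z)\psi(X_0)+(h-H(z))\psi(X_1).$$

Almost everywhere on $\{\alpha\ge0\}$, the $(1,1)$ entry of the Hessian is $O(h\sqrt l/D)$. The other entries of the first row and column are $O(h/D)$, and all remaining entries are $O(h/(D\sqrt l))$. Hence its Frobenius norm is $O(h\sqrt l/D)$. We fix $c_2$ so that $\nabla f$ is $L$-Lipschitz on $\{\alpha\ge0\}$. Note also that $h\le F'\le15h$.

At points with $X\le7D$, the scores are $0$ on $Z$, $-H(z)$ on $A_0$ and $H(z)-h$ on $A_1$, while
$$g_1=-h-7D|H'(z)|+H'(z)(X_0-X_1)\le-h. \tag{18}$$
Thus $G\ge h$ at such points when $0<z<C$. If moreover $z\in I_r$, then $g_1=-h$, one group has score $-h$, and the other has score $0$. We call them the *low* and the *high* group of $I_r$.

*Iterations that select index 1.* Consider an iterate with $X\le6D$ and $D<z<C-D$. Suppose that $W_R$ and $W_S$ are disjoint and $1\in W_S$. Let $\bar\alpha=\alpha+d$ solve (3), and let $\bar g=g(\bar\alpha)$.

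From (4) we get $\tau\|d\|^2\le15h\|d\|+6hD$, so $\|d\|\le60s+\sqrt{24sD}$. By (16),
$$\|d\|_1\le\sqrt{2p}\,\|d\|\le D.$$
Hence $\bar X\le7D$ and $0<\bar z<C$, and so $\bar g_1\le-h\le\bar g_i\le0$ for $i\ge2$. The KKT conditions of (3) provide $\lambda$ such that
$$d_1=\frac{\lambda-\bar g_1}{2\tau},\qquad\bar\alpha_i=\Big(\alpha_i+\frac{\bar g_i-\lambda}{2\tau}\Big)^+\quad(i\in W\setminus\{1\}). \tag{19}$$
If $\lambda\ge0$, then $d_1>0$ and $d_i\le0$ for $i\ge2$, contrary to $d_1=\sum_{i\ge2}d_i$. Thus $\lambda<0$, and every selected variable with $\bar g_i=0$ increases strictly. In particular, no variable in $Z$ decreases, so $\bar X\le X+d_1$.

By (19), $d_i\ge-d_1$ for each selected $i\ge2$. The equality constraint then gives $d_1\ge0$. If $\bar g=0$ on $W_R$, it gives more precisely
$$d_1\ge-\frac{p\lambda}{2\tau}-(p-1)d_1,$$
that is, $d_1\ge-\lambda/(2\tau)$. Adding the first equation of (19), we get $2d_1\ge h/(2\tau)$. In summary,
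$$0\le d_1\le D;\qquad d_1\ge s\ \text{ if }\bar g=0\text{ on }W_R;\qquad d_1\le2s\ \text{ if }\bar z\in\textstyle\bigcup_rI_r. \tag{20}$$

*The run.* Fix $0<\mu\le\min\{s,D/(pN)\}$. The run consists of phases $r=1,2,\dots$. At the start of phase $r$ we require that:

* $z\in[rP,rP+D]$, $X\le6D$, and all variables in $Z$ are positive;
* all variables in the high group of $I_r$ vanish;
* the low group has $pN$ *marked* variables equal to $\mu$, and at most $n(p-1)$ other positive variables.

For $r=1$, take $z=P$ and $X=pN\mu$, and spread $z-X$ equally over $Z$. Then $f(\alpha^0)-f^*\le hD+15hC\le\Delta$, so (10) holds.

Suppose that $(r+2)P\le C$. Phase $r$ has four stages, in which "low" and "high" refer to $I_r$. In each stage, $W_R$ and $W_S$ are chosen disjoint, and the scores computed above show that the choice obeys the WSS rule.

*Stage 1.* For $N$ iterations, let $W_R$ consist of $p$ zero variables of the high group, and $W_S$ of $p$ marked variables of the low group. On the feasible set of (3), $z$ and $X$ are fixed and $f$ is linear. Since $4\tau\mu\le h$, the unique solution sets the variables of $W_S$ to $0$ and those of $W_R$ to $\mu$; its multiplier is $-2\tau\mu$. Transfer the marks to $W_R$. At the end, all marked variables are in the high group.

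*Stage 2.* While the low group has positive variables, take $W_R\subset Z$. Let $W_S$ consist of index $1$ and $p-1$ positive variables of the low group. If fewer remain, take all of them and complete $W_S$ from $Z$.

As long as $z\le rP+13D$, (20) gives $\bar z\in I_r$ and $s\le d_1\le2s$. By (19), each selected low variable becomes $(\alpha_i-d_1)^+$. There are at most $n$ iterations in which all selected low variables become zero. In every other iteration, the sum of the low variables decreases by at least $d_1$. Hence the total increase of $z$ is at most $2ns+6D\le9D$. The condition on $z$ is therefore maintained, and the stage ends with $z\le rP+10D$ and $X=pN\mu\le D$.

*Stage 3.* For $n$ iterations, let $W_R$ consist of $p-1$ zero variables of the high group and one index of $Z$. Let $W_S$ consist of index $1$ and $p-1$ indices of $Z$. There are enough zero variables, since $n(p-1)\le pN$. By (20), $z$ stays in $I_r$ and increases by at most $2ns\le3D$. Each selected variable of the high group becomes positive. At the end, this group has $n(p-1)$ positive unmarked variables, and $X\le4D$.

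*Stage 4.* Until $z\ge(r+1)P$, take $W_R\subset Z$ and $1\in W_S$. Complete $W_S$ from $Z$ while $z\in I_r$; these iterations leave $X$ unchanged. While $z$ lies in the gap between $I_r$ and $I_{r+1}$, complete $W_S$ with $p-1$ positive unmarked variables of the high group.

Each iteration increases $z$ by at least $s$, so at most $n$ iterations start in the gap. Each of them sets at most $p-1$ unmarked variables to zero, so the supply from Stage 3 suffices. Together they increase $z$, and hence $X$, by at most $2D$. Thus $X\le6D$ throughout, and the stage ends with $z\in[(r+1)P,(r+1)P+D]$.

The two groups exchange roles on $I_{r+1}$, so the requirements for phase $r+1$ hold. At least $C/P-3$ phases are completed. Each has at least $N$ iterations, and $G\ge h>\epsilon$ at all their iterates. This proves (17). Finally, $3N\le\mathcal T$ by (15), and therefore
$$2\mathcal T\ge\frac{NC}{P}\ge\frac{L\sqrt l\,\Delta}{3840\,c_2\,p\,h^2}.\qquad∎$$

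**Corollary 1.** *Let $q_1=q_2=p$ and $2\le p\le l/8$. Up to absolute constant factors, both $\inf_{\tau>0}\mathcal T(\tau)$ and $\mathcal T(\tau^*)$ equal*
$$\frac lp+\Big(1+\frac{\sqrt l}{p}\Big)\frac{L\Delta}{\epsilon^2}.$$
*Moreover, (11) gives the exact order of $\mathcal T(\tau)$ whenever $\tau\ge\tau^*$ or $p\ge\sqrt l$.*

*Proof.* For the first assertion, combine (12) and (14) with $\tau+L^2/\tau\ge2L$. For the second, only the coefficient $lL^2/(p^2\tau)$ in (11) has to be compared with (14). It is at most $4L\sqrt l/p$ if $\tau\ge\tau^*$, and at most $L^2/\tau$ if $p\ge\sqrt l$. ∎

## 7. Conclusion and remarks

The asymptotic convergence theorem for PPD algorithm has been strengthened to an explicit iteration bound, valid for every objective with Lipschitz gradient and for inexact subproblems. The truncation test is the one already used to stop the outer algorithm, with tolerance $\epsilon/8$. For the SVM$^{light}$ rule with $4\le q\le l/4$, the value $\tau^*$ is optimal up to a constant factor. The term $L^2/\tau$ in (14) also shows that the worst case over nonconvex functions is unbounded as $\tau\to0$, in contrast with Proposition 4.

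Three restrictions should be noted. First, the examples in parts c and d of Proposition 5 are neither convex nor quadratic, and they use a specific resolution of ties. We do not claim that the bounds are sharp for the function (2). Second, when $p<\sqrt l$ and $\tau<\tau^*$, estimates (11) and (14) need not agree, and the exact order remains open. Third, the proof of Lemma 4 uses the conservation of $\sum_ix_i$, which depends on all variables having the same upper bound $C$. Problems with different bounds for different variables are not covered.

## Appendix A

*Proof of Lemma 1.* For $x\in\{0,1\}$, all assertions follow from $\varphi(0,t)=\beta t^+$ and $\varphi(1,t)=\beta t^-$, together with $\beta t^+\le1+\gamma t^+$.

Let $0<x<1$. The substitution $(x,t)\mapsto(1-x,-t)$ exchanges the last two terms of $\varphi$, which gives the symmetry. The function $\varphi(x,\cdot)$ is affine on $[-1,0]$ and on $[0,1]$, and its values at $-1,0,1$ are $\gamma+x$, $1$ and $\beta-x$. This proves (i), (ii), (iii) and the first part of (v). Next,
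$$\varphi(x,t)\ge1+(\gamma-x)t^+\ge(\beta-x)t^+,$$
which is (iv). For $t\ge0$ the first of these inequalities is an equality, and the second part of (v) follows. ∎

*Proof of Lemma 2.* For fixed $\lambda$, each term of the sum defining $\Phi$ lies in $[0,\beta]$. It is $(8\beta/\epsilon)$-Lipschitz in $g_i$, because $\theta$ is $(1/\eta)$-Lipschitz. The three estimates therefore hold for the sum, uniformly in $\lambda$, and they are preserved by taking the infimum. ∎
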